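\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\title{Byzantine Symmetric Private Information Retrieval with at Most $4B$ Servers under Vanishing Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-round symmetric private information retrieval (SPIR) by an honest user from $N$ servers with answers of a fixed, equal length. Any $B$ servers may be Byzantine and may use their answers to pass stored data to the user. With exactly zero leakage, the problem requires $N>4B$. We show that with vanishing leakage, a positive rate independent of the number of messages $K$ is achievable if and only if $N>3B$ at zero error, and if and only if $N>2B$ at vanishing error. For $3B<N\le4B$, and zero-error schemes that also locate the wrong answers, we find the asymptotic capacity for a uniformly random index. It is $\frac1N\min_{m\ge1}\max\{\frac rm,r-\frac Bm\}$, where $r=N-3B$. For the same schemes with $K$ fixed and leakage vanishing for every index, the capacity is $\frac r{KN}$ if $2\le K\le1+\frac Br$, and we find it within a factor of $5$ for all larger $K$. The results extend to Byzantine servers with a covert channel, where the optimal download grows as the square root of the number of bits they can send.
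\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user fetches one of $K$ messages from $N$ servers and hides which one. The capacity is $(1+\frac1N+\cdots+\frac1{N^{K-1}})^{-1}$ \cite{cpir}. It becomes $1-\frac1N$ in symmetric PIR (SPIR), where the other messages are hidden from the user \cite{cspir}. If the storage is secure against $X$ servers and the queries against $T$ servers, the asymptotic capacity is $1-\frac{X+T}N$ for $N>X+T$. For $X<N\le X+T$, the capacity is $\frac{N-X}{KN}$, which vanishes with $K$ \cite{csa}. A similar threshold governs one-round distributed oblivious transfer \cite{nikov}. The capacity of PIR with $B$ Byzantine servers was found in \cite{bpir}. For SPIR with $B$ corrupted answers, it is $1-\frac{T+2B}N$ at zero error \cite{ws}, and $1-\frac{T+B}N$ at vanishing error against an adversary with limited knowledge \cite{wss}. Secure storage and Byzantine servers were combined in \cite{jj}.

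The closest work to ours is that of Nomeir, Aytekin and Ulukus \cite{nau}. They observed that Byzantine servers threaten symmetric privacy as well as correctness, since they can pool their storage and send parts of it to the user. Requiring exactly zero leakage, they deduced that the storage must be secure against $B$ servers, and obtained the asymptotic capacity $1-\frac{4B}N$. This leaves nothing for $N\le4B$. The obstacle is serious: in that range, any $B$ servers of a constant-rate scheme necessarily know all but a few messages' worth of the entire library (Remark~\ref{rem:know}).

In this paper, we show that servers can know almost everything and still be unable to tell the user, because their answers are short. If the leakage is only required to vanish, the number of servers needed for a constant rate drops from $4B+1$ to $3B+1$, or to $2B+1$ with vanishing error. For $3B<N\le4B$, we find the exact tradeoff between the rate and the number of bits that the Byzantine servers can send. This is for a large library, a uniformly random index, and zero-error decoders that locate the wrong answers, as the decoder of \cite{nau} does. The converse allows arbitrary nonlinear storage and answers.

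We use several ideas from elsewhere. Bounding what an intruder can export is the premise of the bounded retrieval model \cite{dz} and of leakage-resilient storage \cite{ddv}. Encoding by inverting an extractor comes from \cite{cds,lin}, and secret sharing its seed is used in \cite{sv}. The last step of Lemma~\ref{lem:ext} is in the spirit of entropy splitting \cite{dfss}. Relaxed database privacy with honest servers was studied in \cite{samy}.

\section{Problem Formulation}
There are $N>B\ge1$ servers and $K\ge2$ independent messages $W=(W_1,\ldots,W_K)$, each uniform on $\{0,1\}^L$. Logarithms are in base $2$. A dealer applies an arbitrary randomized map to $W$ and gives server $n$ the storage $S_n$, which includes any masking randomness. The storage serves one retrieval.

The user picks $\theta$ uniformly in $[K]$ and follows the protocol. Let $Q$ consist of the queries $Q_1,\ldots,Q_N$ and the user's coins, and let $\mathsf P_k$ be the law of $Q$ given $\theta=k$. Storage and queries have finite alphabets, and $(\theta,Q)$ is independent of $(W,S_{[N]})$. User privacy requires
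\begin{align}\label{eq:up}
I(\theta;Q_{\cT})=0,\qquad \cT\subset[N],\ |\cT|\le B.
\end{align}
The correct answer $A_n=A_n(Q)\in\{0,1\}^d$ is a function of $S_n$ and $Q_n$. The rate is $\frac L{Nd}$.

An \emph{attack} consists of a set $\cB$ of $B$ servers, with complement $\cH$, and a function $F$ of $(S_{\cB},Q_{\cB},\gamma)$, where $\gamma$ is independent randomness. The string $F$ contains a $d$-bit answer for each server in $\cB$ and a covert message of $\lfloor\lambda d\rfloor$ bits for the user. Here $\lambda\ge0$ is fixed, and $\lambda=0$ gives the Byzantine servers of \cite{nau}. Thus $F$ has
\begin{align}
\ell=\lfloor\beta d\rfloor \text{ bits},\qquad \beta=B+\lambda.
\end{align}

A scheme is \emph{zero-error} if, under every attack, the user recovers $W_\theta$ from the received answers with probability one. It is \emph{locating} if, in addition, the user determines exactly which answers differ from the correct ones. The \emph{leakage} is
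\begin{align}\label{eq:leak}
\Lambda=\max_{\text{attacks}}I(W;A_{\cH},F\mid W_\theta,\theta,Q).
\end{align}
Every fixed value of $\gamma$ is itself an attack, so we may also condition on $\gamma$ in \eqref{eq:leak}.

Consider sequences of locating schemes with $L\to\infty$ and $\Lambda/L\to0$. The \emph{capacity} $C_K$ is the supremum of the limiting rates of such sequences with $K$ fixed. The \emph{asymptotic capacity} $C_\infty$ is the supremum over sequences with $K\to\infty$. We write $C_K^*$ and $C_\infty^*$ for the same quantities over all zero-error schemes.

\begin{remark}
For fixed $K$, the leakage vanishes for every value of $\theta$. For $C_\infty$, it vanishes only on average over $\theta$. Hence $C_\infty\ge\limsup_KC_K$, and we do not claim equality.
\end{remark}

\section{Main Results and Consequences}
Let $r=N-3B$ and $M=N-2B=B+r$. For $x>0$, define
\begin{align}\label{eq:psi}
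\psi(x,\beta)=\min_{m\in\{1,2,\ldots\}}\max\Big\{\frac xm,\ x-\frac\beta m\Big\}.
\end{align}
The first term is the larger one exactly when $m\le1+\beta/x$. Averaging the two terms with weights proportional to $\beta$ and $x$, and separately taking $m=\lceil\beta/x\rceil$, gives
\begin{align}\label{eq:psib}
\frac{x^2}{x+\beta}\le\psi(x,\beta)\le\frac{x^2}\beta.
\end{align}

\begin{theorem}\label{thm:asym}
Let $3B<N\le4B$ and $\lambda\ge0$. The asymptotic capacity of locating schemes is
\begin{align}
C_\infty=\frac{\psi(N-3B,\,B+\lambda)}N.
\end{align}
\end{theorem}

For $\lambda=0$, this is a piecewise linear function of $B/N$ with infinitely many pieces. It equals $\frac18$ at $N=4B$, and it vanishes quadratically as $B/N$ approaches $\frac13$.

\begin{theorem}\label{thm:fin}
Let $3B<N\le4B$ and $\lambda\ge0$. For locating schemes,
\begin{align}
C_K=\frac{N-3B}{KN},\qquad 2\le K\le1+\frac\beta r.
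\end{align}
For all larger $K$,
\begin{align}\label{eq:five}
\frac{\psi(r/2,\beta)}N\le C_K\le\frac{\psi(r,\beta)}N,
\end{align}
and these bounds are within a factor of $5$. Both lower bounds are achieved with $\Lambda\to0$, without normalization by $L$.
\end{theorem}

The remaining results do not assume that wrong answers are located.

\begin{theorem}\label{thm:thr}
Let $\lambda\ge0$. If $N>3B$, then $\inf_KC_K^*>0$. If $N\le3B$, then $C_K^*=C_\infty^*=0$ for all $K$. If zero error is replaced by vanishing error probability, the same statements hold with $2B$ in place of $3B$.
\end{theorem}

\begin{corollary}\label{cor:sqrt}
Let $3B<N\le4B$. Then $C_K^*=\frac r{KN}$ for $2\le K\le1+\frac\lambda r$. Moreover, for $\lambda\ge r$,
\begin{align}
\frac{r^2}{r+B+\lambda}\le NC_\infty^*\le\frac r{\lfloor\lambda/r\rfloor}.
\end{align}
\end{corollary}

As $\lambda\to\infty$, both sides are $(1+o(1))r^2/\beta$. An optimal scheme therefore has answers of length $d\approx\sqrt{L\ell}/r$, which is the square-root law stated in the abstract.

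Our schemes use messages that are long compared with $K$. Some growth is unavoidable.

\begin{theorem}\label{thm:len}
Let $3B<N\le4B$. Every zero-error scheme with $\log K\ge L2^{Md}+rd+1$ has $\Lambda\ge L/5$. Hence a positive rate with $\Lambda/L\to0$ requires $L=\Omega(\log\log K)$.
\end{theorem}

\begin{remark}
Two gaps remain. One is the factor in \eqref{eq:five}. The other is whether Theorem~\ref{thm:asym} holds for non-locating schemes, for which Lemma~\ref{lem:conv} gives a weaker bound. For $N=4$, $B=1$ and $\lambda=0$, we obtain $\frac18\le C_\infty^*\le\frac16$.
\end{remark}

\section{Achievable Scheme}\label{sec:scheme}
Let $N>3B$. We keep $K$ fixed and let an integer $b$, a multiple of $2K$, tend to infinity. The scheme has a parameter $\mu$, and we set $v=rb/\mu$ and $t=v^{1/4}$. There are three variants:
\begin{itemize}
\item[(a)] $\mu=1$, with the encoding below;
\item[(b)] $\mu=2$, with the encoding below;
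\item[(c)] $\mu=K$, with $L=v$, $V_k=W_k$ and no seeds.
\end{itemize}

\subsection{Encoding the messages}
Let $\sigma=\psi(1,\beta\mu/r)<1$ and fix $0<\eta<\sigma$. A message consists of $u=\lceil2/\eta\rceil$ blocks of $w=\lfloor(\sigma-\eta)v/u\rfloor$ bits, so $L=uw$. Distance between distributions means total variation.

\begin{lemma}\label{lem:nest}
There are $\kappa=O(v^{3/4})$ and surjective linear maps $\phi_s:\{0,1\}^v\to\{0,1\}^L$, indexed by seeds of $O(v^{3/4})$ bits, with the following property. Let $i\in[u]$, let $\max_xP(V=x)\le2^{-iw-\kappa}$, and let $s$ be uniform and independent of $V$. Then $s$ and the first $i$ blocks of $\phi_s(V)$ are jointly within $O(2^{-t})$ of uniform.
\end{lemma}

\begin{proof}
By \cite{rrv}, as stated in \cite[Lemma~4]{lin}, there is a strong extractor on $v$ bits with error $\epsilon$ that is linear for each seed, and whose seed length and entropy loss are $O(\log^3(v/\epsilon))$. Take $\epsilon=2^{-t}$ and output length $w$, and call the loss $\kappa_0$.

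As in \cite{wz}, apply this extractor $u$ times to $V$ with independent seeds, and put $\kappa=\kappa_0+t$. Given at most $i-1$ earlier blocks and their seeds, $V$ has min-entropy at least $w+\kappa_0$, except with probability $2^{-t}$. Induction on the blocks gives the stated property.

For uniform $V$, a non-surjective linear map has output at distance at least $\frac12$ from uniform. So only an $O(2^{-t})$ fraction of the maps are not surjective, and we replace these by a fixed projection.
\end{proof}

The dealer draws independent seeds $s=(s_1,\ldots,s_K)$ and draws $V_k$ uniformly from $\phi_{s_k}^{-1}(W_k)$. Then $V_1,\ldots,V_K$ are independent, uniform, and independent of $s$.

\subsection{Storage}
Identify $V_k$ with an element of $\mathbb F_{2^v}$, and fix distinct $\omega_1,\ldots,\omega_K$ in this field. Let $c=b^2$. For each $k\in[K]$ and $i\in[c]$, the dealer independently draws a uniform polynomial $P_{k,i}$ over $\mathbb F_{2^v}$ of degree less than $\mu$, subject to
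\begin{align}
P_{k,i}(\omega_k)=V_k.
\end{align}
Such a polynomial has $rb$ bits. We identify the additive group of these polynomials with $\mathbb F^r$, where $\mathbb F=\mathbb F_{2^b}$.

Fix distinct $\alpha_1,\ldots,\alpha_N,f_1,\ldots,f_r\in\mathbb F$. The dealer draws a uniform polynomial $z$ over $\mathbb F$ of degree less than $M$. The vector $Z=(z(f_1),\ldots,z(f_r))$ is thus shared by packed secret sharing \cite{fy}, and it is the single pad for the whole library. Server $n$ stores $z(\alpha_n)$, a degree-$B$ Shamir share of $s$, and all of
\begin{align}
X_{k,i}=P_{k,i}+Z,\qquad k\in[K],\ i\in[c].
\end{align}

\subsection{Queries, answers and decoding}
The user picks $\iota\in[c]$ uniformly. For each $k\in[K]$, $i\in[c]$ and $j\in[r]$, it independently draws a uniform polynomial $q_{k,i,j}$ of degree less than $M$, subject to
\begin{align}
q_{k,i,j}(f_{j'})=\mathbf 1\{k=\theta,\ i=\iota,\ j=j'\},\quad j'\in[r].
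\end{align}
The query $Q_n$ lists the values of these polynomials at $\alpha_n$. Since $M=B+r$, any $B$ queries are uniform and independent of $(\theta,\iota)$. This proves \eqref{eq:up}.

Server $n$ returns its share of $s$ and $a(\alpha_n)$, where
\begin{align}
a=z+\sum_{k,i,j}X_{k,i,j}\,q_{k,i,j}
\end{align}
and $X_{k,i,j}$ is the $j$th coordinate of $X_{k,i}$. Thus $d=b+o(b)$.

Both parts of the answers form Reed--Solomon codewords of minimum distance at least $2B+1$. The user corrects and locates all errors, so the scheme is locating. It obtains $s$ and
\begin{align}
(a(f_1),\ldots,a(f_r))=Z+X_{\theta,\iota}=P_{\theta,\iota},
\end{align}
and from these $V_\theta$ and $W_\theta$. As $b\to\infty$ and then $\eta\to0$, the rates of the three variants tend to
\begin{align}\label{eq:rates}
\frac{\psi(r,\beta)}N,\qquad\frac{\psi(r/2,\beta)}N,\qquad\frac r{KN}.
\end{align}
Their leakage is bounded in Section~\ref{sec:priv}.

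\subsection{Vanishing error}\label{sec:eps}
For $N>2B$, use variant (b) with $r=N-2B$ and $M=N-B$. Following \cite{wss}, we replace error correction by a hash test.

Let $\xi$ be a uniform element of a binary field with $2^{\lceil\sqrt v\rceil}$ elements. Let $H_\xi(x)$ be the value at $\xi$ of the polynomial whose coefficients are the bits of $x$. Put $E=(H_\xi(V_k))_{k\in[K]}$.

The dealer shares $(s,\xi,E)$ with the robust scheme of \cite{rbo}. For $N>2B$, that scheme makes any $B$ shares independent of the secret and tolerates their modification. With shares of $o(b)$ bits, it fails with probability $o(1)$.

The user interpolates $a$ from every set of $M$ answers, and outputs the message given by a candidate for $V_\theta$ that has the right hash. The honest set gives $V_\theta$. Any other set gives $V_\theta+\Delta$, where $\Delta$ is determined by $\theta$ and the view of $\cB$, and so is independent of $\xi$. A nonzero $\Delta$ passes with probability at most $v2^{-\sqrt v}$. Hence the error probability vanishes, and the rate is still given by \eqref{eq:rates}.

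\section{Illustrative Example}
Let $N=4$, $B=1$ and $\lambda=0$, so $r=1$. In variant (a), the $c$ copies coincide and we keep one. Take $f_1=0$. Server $n$ stores $X=(V_k+Z)_k$ and $Z+\alpha_nZ'$. It receives $e_\theta+\alpha_nR$, where $e_\theta$ is a unit vector and $R$ is uniform. Besides its share of $s$, it returns
\begin{align}
V_\theta+\alpha_n(Z'+R^{\mathsf T}X).
\end{align}

A Byzantine server can send $X_1+X_2=V_1+V_2$ instead. Each of $V_1$ and $V_2$ contains $b-L$ random bits beyond its message, along directions chosen by its own hidden seed. Together they mask the $b$ leaked bits once $2(b-L)$ exceeds $b$. This gives $L\approx b/2$ and rate $\frac18$.

If $\theta$ happens to be $1$, the user knows $V_1$ and the attack reveals $W_2$. This is why variant (a) needs a random index. In variants (b) and (c), the pads of any two messages are independent. The user must then learn nothing else useful about $Z$, and the random choice among $c$ copies ensures this.

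For a larger system with $B=6$ and $\lambda=0$, Theorem~\ref{thm:asym} gives the following values. With $\Lambda=0$, all of them would be zero.
\begin{center}
\begin{tabular}{c|cccccc}
$N$&19&20&21&22&23&24\\\hline
$NC_\infty$&$1/7$&$1/2$&$1$&$2$&$5/2$&$3$
\end{tabular}
\end{center}

\section{Converse Proof}
We use the following form of data processing. If an event has probability $p$ under one law and at most $p'$ under another, then the divergence of the first law from the second is at least
\begin{align}\label{eq:dp}
p\log(1/p')-1.
\end{align}

\begin{lemma}\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item In a zero-error scheme, $W_\theta$ is a function of $(\theta,Q,A_{\cM})$ whenever $|\cM|\ge N-2B$.
\item In a locating scheme, $A_{\cB}$ is a function of $(\theta,Q,A_{\cH})$.
\item In any scheme, $I(W_k;A_{\cT}\mid Q,\theta=k)\le2\Lambda$ for all $k$ and all $|\cT|\le B$.
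\end{enumerate}
\end{lemma}

\begin{proof}
1) Fix $(\theta,Q)$ and two realizations of $(W,S_{[N]})$ with the same $A_{\cM}$. Split the other servers into two sets of size at most $B$. In the first realization, let the first set send the answers of the second realization. In the second realization, let the second set send the answers of the first. The user receives the same word in both cases, so $W_\theta$ is the same.

2) Suppose two realizations agree on $A_{\cH}$ but not on $A_{\cB}$. Let $\cB$ always send the answers of the first. The user sees the same word in both cases, but the sets of wrong answers differ.

3) By \eqref{eq:up}, $I(W_k;A_{\cT}\mid Q,\theta=j)$ does not depend on $j$. For $j\ne k$, conditioning on $W_j$ cannot decrease it. Honest behavior is an attack, so $\Lambda$ is at least $\frac{K-1}K$ times this quantity.
\end{proof}

For $N\le3B$ at zero error, parts 1 and 3 give $L\le2\Lambda$. For $N\le2B$ with error probability $P_e$, let $\cB$ send zeros. The user then decodes from at most $B$ honest answers, and Fano's inequality with part 3 gives $(1-P_e)L\le2\Lambda+1$. This proves the converse of Theorem~\ref{thm:thr}.

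For the rest of this section, $3B<N\le4B$, so $1\le r\le B$.

\begin{remark}\label{rem:know}
Take $r$ servers $\cG\subset\cH$ and fix their queries. By \eqref{eq:up}, these extend to a valid query for every index. So $S_{\cB}$ and one value of $A_{\cG}$ determine all the messages, and $H(W\mid S_{\cB})\le rd$.

Also, $\Lambda=0$ is impossible for every $K\ge2$. The servers $\cB$ can guess the queries of $B$ honest servers, extend the guess to a query for $W_1$, and answer that query. With positive probability the guess is right and $\theta\ne1$, and the user then learns $W_1$.
\end{remark}

\begin{lemma}\label{lem:conv}
Fix $m\ge1$. Every sequence of zero-error schemes with $K\ge m$, $L\to\infty$ and $\Lambda/L\to0$ satisfies
\begin{align}\label{eq:conv}
\limsup\frac Ld\le\max\Big\{\frac rm,\ r-\frac\beta{m+\chi}\Big\},
\end{align}
where $\chi=0$ for locating schemes and $\chi=B/r$ in general.
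\end{lemma}

\begin{proof}
The Byzantine servers will compute their answers to $m$ related queries of their own making and send a hash of them. Put $\delta=\sqrt{(\Lambda+1)L}$ and $\rho=rd-L+\delta$. Since $L\le Md$, both $\Lambda$ and $\delta$ are $o(d)$.

\emph{Regular tuples.} For an index $k$, a query $q$ in the support of $\mathsf P_k$, and a set $\cM$ of $M$ servers, Lemma~\ref{lem:basic} gives a decoder from $\{0,1\}^{Md}$ to $\{0,1\}^L$. Call a tuple of answers on $\cM$ \emph{regular for} $(k,q,x)$ if it decodes to $x$ and the following holds. For every $r$-subset of $\cM$, at most $2^\rho$ tuples that agree with it outside that subset decode to $x$.

Fix an $r$-subset, and let $\cT$ be the other $B$ servers of $\cM$. Given $Q$ and $A_{\cT}$, there are $2^{rd}$ completions. So at most a $2^{-\delta}$ fraction of the values $x$ have more than $2^\rho$ completions decoding to $x$. By Lemma~\ref{lem:basic} and \eqref{eq:dp}, $W_k$ is such a value with probability at most $(2\Lambda+1)/\delta=o(1)$. Hence, for $Q\sim\mathsf P_k$, the correct answers on every $\cM$ are regular for $(k,Q,W_k)$ with probability $1-o(1)$, uniformly in $k$.

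\emph{Candidates for $A_{\cB}$.} There is a set $\mathcal A$, determined by $(\theta,Q,A_{\cH})$, that has at most $2^{\chi\rho}$ elements and contains $A_{\cB}$ with probability $1-o(1)$. For locating schemes, this is part 2 of Lemma~\ref{lem:basic}.

In general, fix $B$ honest servers $\cT_0$. Let $\mathcal A$ consist of the tuples on $\cB$ whose restriction to each $r$-subset, joined with $A_{\cT_0}$, is regular for $(\theta,Q,W_\theta)$. Each projection of $\mathcal A$ onto $r$ coordinates has at most $2^\rho$ elements. Shearer's inequality \cite{shearer} then gives $|\mathcal A|\le2^{\rho B/r}$.

\emph{The attack.} Write $\cB=\cO\cup\cU$ with $|\cU|=r$ and $|\cO|=B-r$. Choose $\cG\subset\cH$ with $|\cG|=r$. Then $\cB$ and $\cO\cup\cG$ each have $B$ elements, and $\cB\cup\cG$ has $M$.

The Byzantine servers draw $Q^1$ from $\mathsf P_1$, conditioned on $Q^1_{\cB}=Q_{\cB}$. For $2\le j\le m$, they draw $Q^j$ from $\mathsf P_j$, conditioned on agreeing with $Q^1$ on $\cO\cup\cG$. By \eqref{eq:up}, $Q^j$ has law $\mathsf P_j$, and it is independent of the storage. They compute
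\begin{align}
Y=\big(A_{\cO}(Q^1),A_{\cU}(Q^1),\ldots,A_{\cU}(Q^m)\big)
\end{align}
and send $F=h(Y)$, where $h$ is a uniformly random function into $\{0,1\}^\ell$. Their coins, including $h$, form $\gamma$.

\emph{A test.} For $x=(x_1,\ldots,x_K)$, let $\cL(x)$ be the set of tuples $(a_{\cO},a_{\cU}^1,\ldots,a_{\cU}^m)$ that satisfy two conditions:
\begin{itemize}
\item $(a_{\cO},a^1_{\cU})\in\mathcal A$;
\item for some $a_{\cG}$, the tuple $(a_{\cO},a_{\cU}^j,a_{\cG})$ is regular for $(j,Q^j,x_j)$ for every $j\le m$.
\end{itemize}
Choose an element of $\mathcal A$, then $a_{\cG}$, and then $a^2_{\cU},\ldots,a^m_{\cU}$. By regularity, each of the last $m$ choices has at most $2^\rho$ options. Thus $|\cL(x)|\le2^{(m+\chi)\rho}$.

Say that $x$ \emph{passes} if $F\in h(\cL(x))$. This depends only on $x$ and $(\theta,Q,\gamma,A_{\cH},F)$. The true $W$ passes with probability $1-o(1)$, since then $Y\in\cL(W)$ with $a_{\cG}=A_{\cG}(Q^1)$.

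Now let $\hat W$ agree with $W$ at index $\theta$ and be freshly uniform elsewhere. If $Y\notin\cL(\hat W)$, then $\hat W$ passes only through a hash collision. This has probability at most $2^{(m+\chi)\rho-\ell}$.

It remains to bound $P(Y\in\cL(\hat W))$. Given $Y$, each $a_{\cG}$ is consistent with at most one value of $(\hat W_1,\ldots,\hat W_m)$. If $\theta>m$, the probability is therefore at most $2^{rd-mL}$. If $\theta\le m$, only $2^\rho$ values of $a_{\cG}$ can be regular for $(\theta,Q^\theta,W_\theta)$. The probability is then at most $2^{\rho-(m-1)L}=2^{rd+\delta-mL}$.

The mutual information in \eqref{eq:leak}, conditioned on $\gamma$, is the divergence between the experiments with $W$ and with $\hat W$. If \eqref{eq:conv} fails, then along a subsequence both $\ell-(m+\chi)\rho$ and $mL-rd-\delta$ are $\Omega(d)$. Then $\hat W$ passes with probability $2^{-\Omega(d)}$, and \eqref{eq:dp} gives $\Lambda=\Omega(d)$. This is a contradiction.
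\end{proof}

Minimizing \eqref{eq:conv} over $m$ gives the converse of Theorem~\ref{thm:asym}. For Theorem~\ref{thm:fin}, take $m=K$ if $K\le1+\beta/r$. Otherwise, a minimizer in \eqref{eq:psi} is at most $K$, which gives the upper bound in \eqref{eq:five}.

For the factor of $5$, put $m=\lfloor1+\beta/r\rfloor\ge2$. Then $\psi(r,\beta)\le r/m$, while \eqref{eq:psib} gives $\psi(r/2,\beta)\ge r/(4m+2)$.

Finally, with $\chi=B/r$, the maximum in \eqref{eq:conv} equals $r/m$ whenever $m\le1+\lambda/r$. Taking $m=K$ and $m=\lfloor\lambda/r\rfloor$ gives the upper bounds in Corollary~\ref{cor:sqrt}.

\begin{proof}[Proof of Theorem~\ref{thm:len}]
Take $\cO,\cU,\cG$ as above. Fix queries on $\cO\cup\cG$, and extend them to a query $q^k$ in the support of $\mathsf P_k$ for each $k$. There are at most $2^{L2^{Md}}$ decoders on $\cB\cup\cG$, so some set $J$ of at least $2^{rd+1}$ indices shares one decoder. For $j,k\in J$, the equality $A_{\cU}(q^j)=A_{\cU}(q^k)$ then implies $W_j=W_k$.

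For any storage, a random pair of distinct indices in $J$ satisfies this equality with probability at least
\begin{align}
\frac{|J|2^{-rd}-1}{|J|-1}\ge2^{-rd-1}.
\end{align}
Let $\gamma$ list $2^{rd}-1$ independent random pairs. The Byzantine servers send the position of a pair that satisfies the equality, or report that there is none. This takes $rd\le\ell$ bits.

They find a pair with probability at least $1-e^{-1/4}>\frac15$. When they do, the entropy of $W$ given $W_\theta$ drops from $(K-1)L$ to at most $(K-2)L$. Hence $\Lambda\ge L/5$. At a positive rate $d=O(L)$, which gives the last claim.
\end{proof}

\section{Privacy and Security Proofs}\label{sec:priv}
User privacy was shown in Section~\ref{sec:scheme}, so it remains to bound $\Lambda$. Let $V=(V_1,\ldots,V_K)$, and let $W_{\bar\theta}$ denote the messages other than $W_\theta$. The string $E$ is empty except in Section~\ref{sec:eps}.

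\begin{lemma}\label{lem:red}
Fix an attack. There is a random variable $\Gamma$, independent of $(V,s,\theta)$, such that given $\Gamma$:
\begin{itemize}
\item $(V,F)$ is independent of $(s,\theta)$;
\item $F$ is independent of any $\mu$ of the $V_k$;
\item $E$ is a function of $V$.
\end{itemize}
For each fixed index $\theta$, the leakage of the attack is at most
\begin{align}\label{eq:red}
I(W_{\bar\theta};F,E,V_\theta,s\mid\Gamma)+\ell/c.
\end{align}
\end{lemma}

\begin{proof}
Let $\Gamma$ consist of $\gamma$, $Q_{\cB}$, the seed shares of $\cB$, the correct values $a(\alpha_n)$ for $n\in\cB$, and $\xi$ if present. The values $z(\alpha_n)$ for $n\in\cB$ are uniform and independent of $Z$. They therefore make the values $a(\alpha_n)$ uniform and independent of everything else. With the privacy of the queries and of the shares, $\Gamma$ is independent of $(V,s,(P_{k,i}),Z,\theta,\iota)$.

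Given $\Gamma$, the view of $\cB$ is a function of $X=(X_{k,i})$, and so is $F$. Given $(V,Z,s)$, the $X_{k,i}$ are independent and uniform subject to
\begin{align}
X_{k,i}(\omega_k)=V_k+Z(\omega_k),
\end{align}
where $Z$ is read as a polynomial. Any $\mu$ of the values $Z(\omega_k)$ are jointly uniform. So the vector $(V_k+Z(\omega_k))_k$ is uniform given any $\mu$ of the $V_k$. This proves the listed properties.

The polynomial $a$ is determined by $\Gamma$ and $P_{\theta,\iota}$. The remaining queries and shares can be sampled from $(\Gamma,\theta,\iota,s,E)$. Hence the leakage is at most $I(W_{\bar\theta};F,E,s,P_{\theta,\iota}\mid\Gamma,\iota)$.

Since $P_{\theta,\iota}$ determines $V_\theta$, this exceeds the first term of \eqref{eq:red} by at most
\begin{align}
&\frac1c\sum_{i=1}^cI(V,s,F;P_{\theta,i}\mid V_\theta,\Gamma)\nonumber\\
&\quad\le\frac1cI(V,s,F;P_{\theta,1},\ldots,P_{\theta,c}\mid V_\theta,\Gamma)\le\frac\ell c.
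\end{align}
Here we used that, given $V_\theta$, the $P_{\theta,i}$ are independent of each other and of $(V,s)$, and that $F$ has $\ell$ bits.
\end{proof}

In variant (c), $F$ is independent of $W$ given $\Gamma$, so $\Lambda\le\ell/c\to0$. For the other variants, we condition on $\Gamma$ and apply the next lemma with $\beta'=\beta\mu/r$.

\begin{lemma}\label{lem:ext}
Let $\sigma=\psi(1,\beta')$, and let $W_k=\phi_{s_k}(V_k)$ as in Section~\ref{sec:scheme}. Suppose that $F$ has $\ell\le(\beta'+o(1))v$ bits, that $E$ is a function of $V$ with $o(v)$ bits, and that $s$ is independent of $(V,F)$. Put
\begin{align}
\Sigma=\sum_{\theta=1}^KI(W_{\bar\theta};F,E,V_\theta,s).
\end{align}
\begin{enumerate}
\item If $F$ is independent of each $V_k$, then $\Sigma\le(c_0+o(1))L$, where $c_0$ depends only on $\beta'$ and $\eta$.
\item If $F$ is independent of each pair $(V_j,V_k)$, then $\Sigma\to0$.
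\end{enumerate}
The limits are for fixed $K$ and $v\to\infty$, uniformly in $F$ and $E$.
\end{lemma}

\begin{proof}
Fix $k\ne\theta$, and let $J=[K]\setminus\{k,\theta\}$. An expression such as $P(V_j\mid Y_j)$ denotes a conditional probability evaluated at the realized values. We show that $V_k$ keeps enough entropy for extraction even when all the messages $W_J$ are revealed.

\emph{Step 1: counting the exposed bits.} For $j\in J$, let
\begin{align}
Y_j&=(F,V_\theta,V_k,V_{J\cap[j-1]}),\\
D_j&=v+\log P(V_j\mid Y_j).
\end{align}
By the chain rule and Bayes' rule,
\begin{align}
\sum_{j\in J}D_j=\log\frac{P(F\mid V)}{P(F\mid V_\theta,V_k)}\le\log\frac1{P(F\mid V_\theta,V_k)}.
\end{align}
The right side exceeds $\ell+t$ with probability at most $2^{-t}$. Also $P(D_j<-t)\le2^{-t}$. So, except with probability $K2^{-t}$, the sum of the $D_j$ over every subset of $J$ is at most $\ell+Kt$.

Let $i_j$ be the largest $i\in[u]$ with $iw+\kappa+t\le v-D_j$, and let $i_j=0$ if there is none. Call the last $n_j=(u-i_j)w$ bits of $W_j$ \emph{exposed}. For large $v$, we have $L+w+\kappa+t\le\sigma v$. Therefore $n_j>0$ implies
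\begin{align}
n_j\le\min\{\sigma v,\ D_j-(1-\sigma)v\}.
\end{align}
Suppose exactly $m-1$ of the $n_j$ are positive. Outside the exceptional event,
\begin{align}\label{eq:two}
\sum_jn_j\le\min\big\{&(m-1)\sigma v,\nonumber\\
&\ \ell+Kt-(m-1)(1-\sigma)v\big\}.
\end{align}
By the definition of $\psi$, either $\sigma\le1/m$ or $\sigma\le1-\beta'/m$. Using the first term of \eqref{eq:two} in the first case and the second term in the second case, we get
\begin{align}\label{eq:exp}
\sum_jn_j\le(1-\sigma+o(1))v.
\end{align}

\emph{Step 2: the other bits are harmless.} Form $\tilde W_j$ from $W_j$ by replacing its exposed bits with fresh uniform bits. Fix a value of $Y_j$, and partition the values of $V_j$ according to $i_j$.

Classes of conditional probability below $2^{-t}$ have total probability at most $(u+1)2^{-t}$. Within any other class with $i_j\ge1$, every value has probability at most $2^{-i_jw-\kappa}$. By Lemma~\ref{lem:nest}, $(s_j,\tilde W_j)$ is within $O(2^{-t})$ of uniform given $Y_j$.

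The earlier pairs $(s_{j'},\tilde W_{j'})$ are functions of $Y_j$ and of randomness independent of $(V,F,s_j)$. By induction on $j$, $(s_J,\tilde W_J)$ is within $O(2^{-t})$ of being uniform and independent of $(F,V_\theta,V_k)$.

\emph{Step 3: extracting $W_k$.} Let $G=(F,E,V_\theta,s_J,W_J)$ and
\begin{align}
\cL(G)=\{x:P(V_k=x\mid G)>2^{-L-\kappa}\}.
\end{align}
Let $\cL^+$ be the union of these lists over all values of $E$, and over all values of $W_J$ obtained from $\tilde W_J$ by changing trailing blocks whose total length obeys \eqref{eq:exp}. The set $\cL^+$ is a function of $(F,V_\theta,s_J,\tilde W_J)$, and
\begin{align}
|\cL^+|\le(u+1)^K2^{L+\kappa+(1-\sigma+o(1))v}\le2^{(1-\eta+o(1))v}.
\end{align}
By Step 1, $\cL^+$ contains $\cL(G)$ except with probability $O(2^{-t})$. Define
\begin{align}
p_{k\theta}=P\big(P(V_k\mid F,V_\theta)>2^{-(1-\eta/2)v}\big).
\end{align}
By Step 2, we may treat $(s_J,\tilde W_J)$ as independent of $(F,V_\theta,V_k)$ at a cost of $O(2^{-t})$. Hence
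\begin{align}
P(V_k\in\cL(G))&\le p_{k\theta}+2^{-(\eta/2-o(1))v}+O(2^{-t})\nonumber\\
&=p_{k\theta}+O(2^{-t}).
\end{align}

Given $G$, the law of $V_k$ is within $P(V_k\in\cL(G)\mid G)$ of a law with all probabilities at most $2^{-L-\kappa}$. The seeds $s_k$ and $s_\theta$ are independent of $(V_k,G)$. By Lemma~\ref{lem:nest}, $W_k$ is therefore at distance $\epsilon_{k\theta}\le p_{k\theta}+O(2^{-t})$ from being uniform and independent of $(G,s)$.

Coupling and Fano's inequality give $I(W_k;G,s)\le L\epsilon_{k\theta}+h_2(\epsilon_{k\theta})$, where $h_2$ is the binary entropy. The messages are independent, so the chain rule yields
\begin{align}\label{eq:sum}
\Sigma\le\sum_{k\ne\theta}\big(L\epsilon_{k\theta}+h_2(\epsilon_{k\theta})\big),
\end{align}
where the sum is over ordered pairs. In case 2, every $p_{k\theta}$ is zero, so $\Sigma\to0$.

\emph{Step 4: few pairs are affected.} In case 1, put $\Xi_{jk}=P(F\mid V_j,V_k)/P(F)$, and call $\{j,k\}$ \emph{heavy} if $\Xi_{jk}>2^{\eta v/2}$. Since $F$ is independent of $V_\theta$, $p_{k\theta}$ is the probability that $\{k,\theta\}$ is heavy.

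Fix a forest on $[K]$ with $n_0=\lceil2\beta'/\eta\rceil+1$ edges. Bounding $P(F=y\mid V)$ by $1$,
\begin{align}
\mathbb E\prod_{\{j,k\}}\Xi_{jk}\le\sum_y\mathbb E_V\prod_{\{j,k\}}\frac{P(F=y\mid V_j,V_k)}{P(F=y)}\le2^\ell,
\end{align}
where the products are over the edges. The last step holds because each inner expectation equals $1$. Indeed, averaging over $V_j$ at a leaf $j$ turns its factor into $P(F=y\mid V_k)/P(F=y)=1$, and we remove the leaves one at a time.

By Markov's inequality, all $n_0$ edges are heavy with probability at most $2^{\ell-n_0\eta v/2}=o(1)$. So, with probability $1-o(1)$, the graph of heavy pairs contains no forest with $n_0$ edges. It then has fewer than $2n_0$ non-isolated vertices. Hence $\sum_{k\ne\theta}p_{k\theta}\le4n_0^2+o(1)$, and \eqref{eq:sum} gives the claim with $c_0=4n_0^2$.
\end{proof}

Lemmas~\ref{lem:red} and~\ref{lem:ext} show that variant (a) has $\Lambda/L\le(c_0+1)/K$ once $b$ is large. Letting $K\to\infty$ and using \eqref{eq:rates} completes the proof of Theorem~\ref{thm:asym}.

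Variant (b) has $\Lambda\to0$ for every fixed $K$, both at zero error and in the form of Section~\ref{sec:eps}. Its limiting rate does not depend on $K$ and is positive by \eqref{eq:psib}. Together with variant (c), this completes the proofs of Theorems~\ref{thm:fin} and~\ref{thm:thr}. The lower bounds in Corollary~\ref{cor:sqrt} follow from variants (c) and (a) and from \eqref{eq:psib}.

\end{document}
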